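# A Complexity Dichotomy for Budgeted α-Fair Kelly Mechanisms with Multiple Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategic agents with a common fairness parameter α > 0 who divide their budgets among several resources, each sold through a Kelly auction. We determine for which α an equilibrium can be found efficiently. For 1 < α < 2, synchronous best responses converge at a linear rate that depends only on α. For α ∈ {1, 2}, an anchored variant reaches best-response residual η in a number of rounds polynomial in the input length and 1/η. For every other rational α > 0, it is PPAD-complete to find bids that are within any fixed factor of best responses, even with equal budgets and at most three bidders per resource.

**Keywords:** Kelly mechanism, α-fair allocation, best-response dynamics, network slicing, PPAD.

## 1 Introduction

Bandwidth and computing capacity are often shared through the Kelly mechanism [1], which divides a resource in proportion to the bids placed on it. Preferences are commonly modeled by α-fair utilities [2], where α = 1 gives proportional fairness and α = 2 gives minimum potential delay fairness. The classical welfare guarantees [3] concern Nash equilibria (NE), so it matters whether selfish agents can reach one.

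For a single resource, Mboulou-Moutoubi et al. [4] proved that synchronous best-response dynamics (SBRD) converge linearly for α ∈ {1, 2}, and for α = 0 with two agents, when the minimum bid is large enough; see also [5]. They proposed two further problems: to find the region of convergence in α, and to treat several coupled resources.

When the resources are coupled by budgets and unspent money has no value, one obtains the trading post game [6, 7], also known as the network slicing game [8]. Caballero et al. [8] proved that sequential best responses converge in this game for α ∈ [1, 2]. Their simulations suggested convergence for all α > 0. Ghosh [9] recently showed that continuous-time best-response dynamics converge for α ∈ [1, 2] and can fail for every common α outside this interval.

The failure of one learning rule leaves open whether another succeeds. There is reason to hope that one does. With price-taking agents, the equilibrium solves a convex program for every α [10], and distributed updates converge to it for both substitutes and complements [11]. The closest hardness results we know concern different models, namely exchange markets with CES utilities corresponding to α > 2 [12] and discrete Colonel Blotto games [13].

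**Contributions.** We show that [1, 2] is the limit for all efficient learning rules, unless PPAD can be solved in polynomial time.

- For every rational α ∈ (0, 1) ∪ (2, ∞), finding an approximate NE is PPAD-complete (Theorem 2). This holds for any constant multiplicative error in the bids, with equal budgets, and whether or not unspent money has value.
- For α ∈ [1, 2], best responses find an approximate NE in polynomially many rounds, with anchoring at the two endpoints (Theorem 1). For 1 < α < 2, the linear rate of SBRD does not depend on the numbers of agents and resources, the weights, the budgets or the minimum bids.

Convergence on [1, 2], and the comparison of best responses behind it, come from [8, 9]. The paper [9] also studies rates in continuous time. What Theorem 1 adds is the explicit count of discrete rounds, which the dichotomy requires. Theorem 2 is our main result.

## 2 Problem formulation

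There are $n$ agents and $m$ divisible resources of unit size. Agent $i$ bids on a nonempty set $J_i$ of resources, and every resource has at least two bidders. We denote the game by $\mathcal G_\alpha$ and assume α > 0 throughout.

**Bidding and Allocation.** Agent $i$ has a minimum bid $\epsilon_i>0$ and a budget $c_i>|J_i|\epsilon_i$. Their strategy space is

$$\mathcal R_i=\Big\{(z_{ij})_{j\in J_i} : z_{ij}\ge\epsilon_i,\ \sum_j z_{ij}\le c_i\Big\},$$

and $\mathcal R=\prod_i\mathcal R_i$. Given a reservation parameter $\delta\ge0$, the share of agent $i$ in resource $j$ is

$$x_{ij}=\frac{z_{ij}}{z_{ij}+s_{ij}},\qquad s_{ij}=\delta+\sum_{k\ne i:\ j\in J_k}z_{kj}.$$

**Utility Function.** Let $V(x)=x^{1-\alpha}/(1-\alpha)$ for α ≠ 1, and $V(x)=\log x$ for α = 1. With weights $a_{ij}>0$ and a price $\lambda\ge0$, the payoff is

$$\varphi_i(\mathbf z)=\sum_{j\in J_i}\big(a_{ij}V(x_{ij})-\lambda z_{ij}\big).$$

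For $m=1$ and $\lambda>0$ this is the game of [4], with the constraints expressed in bid units. For $\lambda=\delta=0$ it is the network slicing game with minimum bids.

**Definition 1 (Nash Equilibrium).** A profile $\mathbf z^*\in\mathcal R$ is an NE if each $z_i^*$ maximizes $\varphi_i(\cdot,\mathbf z^*_{-i})$ over $\mathcal R_i$.

Payoffs are continuous, and strictly concave in the agent's own bids. Hence an NE exists [14], and the best-response map $\mathrm{BR}:\mathcal R\to\mathcal R$ is single-valued. We compare profiles in the Thompson metric

$$d(\mathbf z,\mathbf z')=\max_{i,j}\big|\log(z_{ij}/z'_{ij})\big|.$$

The diameter of $\mathcal R$ is at most $D=\max_i\log(c_i/\epsilon_i)$.

**Definition 2 (Approximate Equilibrium).** A profile $\mathbf z\in\mathcal R$ is an *η-equilibrium* if $d(\mathbf z,\mathrm{BR}(\mathbf z))\le\eta$.

This is a scale-free version of the best-response residual used in [4]. At an η-equilibrium, each agent gets at least $e^{-\eta}$ times each share that a best response would give, and pays at most $e^{\eta}$ times as much. In computational statements, the data of the game are rational numbers written in binary.

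## 3 Main Results

We consider SBRD and an anchored variant, which is Halpern's iteration [15] applied to the logarithms of the bids. In both, an agent observes only the aggregate bids on their own resources.

---

**Algorithm 1** SBRD and anchored SBRD

1. **Input:** $\mathbf z(0)\in\mathcal R$ and a horizon $T$. Set $\beta_t=0$ (SBRD) or $\beta_t=2/(t+2)$ (anchored SBRD).
2. **for** $t=1,\dots,T$, all agents $i$ in parallel **do**
3. &emsp; $\hat z_i\leftarrow\mathrm{BR}_i(\mathbf z(t-1))$
4. &emsp; $z_{ij}(t)\leftarrow z_{ij}(0)^{\beta_t}\,\hat z_{ij}^{\,1-\beta_t}$ for all $j\in J_i$
5. **end for**

---

The iterates are feasible by the AM–GM inequality. To describe the best response, note that $\partial\varphi_i/\partial z_{ij}=a_{ij}\,g(z_{ij},s_{ij})-\lambda$, where

$$g(z,s)=z^{-\alpha}s\,(z+s)^{\alpha-2}.$$

With $x=z/(z+s)$, the elasticities of $g$ are

$$\frac{\partial\log g}{\partial\log z}=-r,\qquad \frac{\partial\log g}{\partial\log s}=r-1,\qquad r=\alpha(1-x)+2x. \tag{1}$$

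**Lemma 1 (Best Response Operator).** *A vector $\hat z_i\in\mathcal R_i$ equals $\mathrm{BR}_i(\mathbf z)$ if and only if there is a multiplier $\mu_i\ge\lambda$ such that*

*i. $a_{ij}\,g(\hat z_{ij},s_{ij})\le\mu_i$ for all $j\in J_i$, with equality if $\hat z_{ij}>\epsilon_i$;*

*ii. $\mu_i=\lambda$ if $\sum_j\hat z_{ij}<c_i$.*

*The multiplier is positive and unique.*

These are the KKT conditions. The multiplier is positive because $g>0$. It is unique because an agent who exhausts the budget has some bid above the minimum.

**Theorem 1 (Efficient Learning).** *Let α ∈ [1, 2]. Then $\mathcal G_\alpha$ has a unique NE $\mathbf z^*$, and SBRD converges to it from every initial profile. Moreover:*

1. *If 1 < α < 2, SBRD satisfies*
$$d(\mathbf z(t),\mathbf z^*)\le\Big(1-\frac{(\alpha-1)(2-\alpha)}{15}\Big)^{\lfloor t/3\rfloor}d(\mathbf z(0),\mathbf z^*).$$
2. *Anchored SBRD satisfies $d(\mathbf z(t),\mathrm{BR}(\mathbf z(t)))\le 4D/(t+3)$.*
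3. *For fixed rational α, an η-equilibrium can be computed in time polynomial in the input length and $1/\eta$. If 1 < α < 2, then $1/\eta$ can be replaced by $\log(1/\eta)$.*

**Theorem 2 (Intractability).** *Fix rational numbers α ∈ (0, 1) ∪ (2, ∞), $\eta>0$, $\epsilon>0$, $\delta\ge0$ and $\lambda\ge0$. Finding an η-equilibrium of $\mathcal G_\alpha$ is PPAD-complete, even when all of the following hold:*

1. *all agents have the same budget and the minimum bid $\epsilon$;*
2. *every resource has at most three bidders, and exactly two if α < 1;*
3. *every agent bids on at most a constant number of resources, and the budget and the weights belong to a fixed finite set.*

*For some constant $\xi>0$, it is also PPAD-hard on these games to find a profile at which no agent can gain more than $\xi$ by deviating. The constants and the finite set depend only on the five fixed numbers.*

The proofs are in Appendices 6 and 7. The idea for Theorem 2 is that one agent's multiplier can control another's in two ways.

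- If agent $i$ spends most of the budget on a resource where the only rival $k$ has a tiny share, then $\mu_i$ is roughly proportional to $\mu_k^{-1/\alpha}$.
- If agent $i$ spends most of the budget on tiny shares of resources held by pairs of agents with multiplier $\mu_k$, then $\mu_i$ is roughly proportional to $\mu_k^{-(\alpha-1)}$.

In both cases we can make these resources negligible in the budget of $k$, so that influence runs in one direction. One of the gains $1/\alpha$ and $\alpha-1$ exceeds one exactly when α ∉ [1, 2]. Chains of agents then amplify signals and implement logical gates. Chains of paired bidders also appear in the non-convergence example of [9] for α > 2.

**Remarks.** (a) Unless PPAD can be solved in polynomial time, no deterministic learning rule with polynomial work per round reaches an η-equilibrium of all games in Theorem 2 within polynomially many rounds. This includes no-regret rules, and it holds even if all utilities are public.

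(b) Theorem 2 is a worst-case statement in which $n$ and $m$ grow. Its constants are large, so it is consistent with the fast convergence seen in simulations [8].

## 4 An example

A small game shows the threshold α = 1 directly. It is an α-fair version of the game with opposite weights in [7].

Take two agents with unit budgets, two resources, and $\lambda=\delta=0$. Let agent 1 bid $(x,1-x)$ and agent 2 bid $(1-x,x)$, with all bids above the minimum. For the weights $a_{ij}=1/g(z_{ij},s_{ij})$, this profile is an NE by Lemma 1.

Best responses exhaust the budget, so each is described by the bid on the first resource. Put $r_1=\alpha(1-x)+2x$ and $r_2=\alpha x+2(1-x)$. We differentiate the equality of an agent's two marginal utilities using (1). Both best responses have slope

$$q=\frac{(r_1-1)x+(r_2-1)(1-x)}{r_1(1-x)+r_2x}$$

at the NE. The Jacobian of SBRD therefore has eigenvalues $\pm q$, and $q\to1/\alpha$ as $x\to1$.

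For α < 1, this NE is unstable when $x$ is close to 1. For α ∈ [1, 2], no convergence factor per round smaller than $1/\alpha$ holds in all games. Thus the factor $\alpha-1$ in Theorem 1 has the right order as α decreases to 1, and at α = 1 SBRD has no linear rate that is uniform over games.

## 5 Conclusion

For every fixed rational α > 0, we have classified the complexity of approximate equilibria in Kelly auctions coupled by budgets. Between proportional fairness and minimum potential delay fairness, local best responses find them efficiently. Outside that range the problem is PPAD-complete, although its price-taking counterpart is a convex program.

Two questions remain. At α ∈ {1, 2} our running time is polynomial in $1/\eta$, and we do not know whether $\log(1/\eta)$ is achievable. Our reduction also uses many resources, so it does not settle the complexity for a fixed number of them.

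## 6 Appendix: Proof of Theorem 1

Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. We use the following fact twice.

**(W)** *If $z_i,\tilde z_i\in\mathcal R_i$ and $z_i$ exhausts the budget, then some $j$ has $z_{ij}>\epsilon_i$ and $z_{ij}\ge\tilde z_{ij}$.*

Otherwise $z_{ij}\le\tilde z_{ij}$ for all $j$, strictly on the nonempty set where $z_{ij}>\epsilon_i$, and $\tilde z_i$ would exceed the budget.

### 6.1 Comparing two best responses

Fix an agent $i$ and two positive profiles $\mathbf z,\mathbf z'$. Let $\hat z_i,\hat z_i'$ be the best responses to them, with multipliers $\mu_i,\mu_i'$. Put

$$\sigma_j=\log\frac{s'_{ij}}{s_{ij}},\qquad u_j=\log\frac{\hat z'_{ij}}{\hat z_{ij}},\qquad \nu=\log\frac{\mu'_i}{\mu_i}.$$

**Lemma 2.** *For every α > 0 there are numbers $r_j$ between α and 2 such that:*

*(a) $r_ju_j\le(r_j-1)\sigma_j-\nu$ if $u_j>0$, and $r_ju_j\ge(r_j-1)\sigma_j-\nu$ if $u_j<0$;*

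*(b) $-\max_j\big((r_j-1)\sigma_j\big)^-\le\nu\le\max_j\big((r_j-1)\sigma_j\big)^+$.*

*Proof.* By (1) and the mean value theorem,

$$\log g(\hat z'_{ij},s'_{ij})-\log g(\hat z_{ij},s_{ij})=-r_ju_j+(r_j-1)\sigma_j$$

for some $r_j$ between α and 2. If $\hat z'_{ij}>\epsilon_i$, the left side is at least $\nu$ by Lemma 1. This gives the first half of (a).

If $\nu>0$, then $\mu_i'>\lambda$, so $\hat z_i'$ exhausts the budget. By (W), some $j$ has $\hat z'_{ij}>\epsilon_i$ and $u_j\ge0$. Hence $\nu\le(r_j-1)\sigma_j$, which gives the upper bound in (b). The other two inequalities follow by exchanging the profiles. ∎

Now let α ∈ [1, 2] and $R=d(\mathbf z,\mathbf z')>0$. Then $|\sigma_j|\le R$ and $0\le r_j-1\le1$. Lemma 2 gives $|\nu|\le R$, and then $|u_j|\le R$.

The last inequality is strict. If $u_j=R$, then (a) gives $\nu\le-R$, so $\hat z_i$ exhausts the budget. Some $l$ must then have $u_l<0$, and (a) gives $\nu>(r_l-1)\sigma_l\ge-R$, a contradiction. The case $u_j=-R$ is symmetric. Therefore

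$$d(\mathrm{BR}(\mathbf z),\mathrm{BR}(\mathbf z'))<d(\mathbf z,\mathbf z')\qquad\text{for }\mathbf z\ne\mathbf z'. \tag{2}$$

A self-map of a compact metric space with this property has a unique fixed point, and all its orbits converge to that point [16]. This proves the first assertion of the theorem.

### 6.2 The uniform rate

Inequality (2) gives no uniform contraction factor, so we follow the dynamics for three rounds. Let 1 < α < 2, and set

$$A=1-\frac1\alpha,\qquad B=2-\alpha,\qquad \theta=\frac{AB}{3(A+B)}.$$

Let $\mu_i(t)$ be the multiplier of the best response $z_i(t)$. Put

$$u_{ij}(t)=\log\frac{z_{ij}(t)}{z^*_{ij}},\qquad\sigma_{ij}(t)=\log\frac{s_{ij}(t)}{s^*_{ij}},\qquad\nu_i(t)=\log\frac{\mu_i(t)}{\mu_i^*}.$$

By Section 6.1, all of these are at most $R=d(\mathbf z(0),\mathbf z^*)$ in absolute value.

**Lemma 3.** *For all $i$ and all $t\ge2$, we have $\nu_i(t)\le(1-\theta)R$.*

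*Proof.* The argument uses only $d(\mathbf z(t-2),\mathbf z^*)\le R$, so take $t=2$. We may assume $\nu_i(2)>0$, so that $z_i(2)$ exhausts the budget.

The vector with entries $(z^*_{ij})^{1-\theta}z_{ij}(0)^\theta$ belongs to $\mathcal R_i$. By (W), there is a resource $j$ with

$$z_{ij}(2)>\epsilon_i\qquad\text{and}\qquad z_{ij}(2)\ge z^*_{ij}e^{\theta u},\qquad\text{where }u=u_{ij}(0).$$

Let $x$ be the equilibrium share of $i$ in this resource, and define

$$\psi(\sigma)=\log\frac{g(z^*_{ij},s^*_{ij}e^\sigma)}{g(z^*_{ij},s^*_{ij})}=\sigma-B\log\big(x+(1-x)e^\sigma\big).$$

This function is increasing, and $\psi(\sigma)\le\sigma$ for $\sigma\ge0$. Since $g$ decreases in its first argument, Lemma 1 gives

$$\mu_i(2)\le a_{ij}\,g\big(z^*_{ij}e^{\theta u},s_{ij}(1)\big),\qquad \mu_i^*\ge a_{ij}\,g(z^*_{ij},s^*_{ij}).$$

As $1\le r\le2$ in (1), it follows that

$$\nu_i(2)\le\psi(\sigma_{ij}(1))-\theta u^++2\theta u^-. \tag{3}$$

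We bound the first term in two ways. Let $P=\log(x+(1-x)e^R)\ge0$. First,

$$\psi(\sigma_{ij}(1))\le\psi(R)=R-BP. \tag{4}$$

Second, let $k\ne i$ be any other bidder on $j$. The bid $z^*_{ij}$ makes up a fraction at least $x$ of $s^*_{kj}$. Since $u\le R$,

$$e^{\sigma_{kj}(0)}\le xe^u+(1-x)e^R\le e^{u^++P}.$$

Thus $\sigma_{kj}(0)\le Q:=\min(R,u^++P)$. We apply Lemma 2(a) with $\nu_k(1)\ge-R$. Either $u_{kj}(1)\le0$, or for some $r\in[\alpha,2]$,

$$u_{kj}(1)\le R-(1-1/r)(R-Q)\le R-A(R-Q).$$

The right side is nonnegative, so it bounds $u_{kj}(1)$ in both cases. It therefore also bounds $\sigma_{ij}(1)$, and

$$\psi(\sigma_{ij}(1))\le R-A(R-Q)\le R-A(R-u^+-P). \tag{5}$$

Average (4) and (5) with weights $A/(A+B)$ and $B/(A+B)$. The terms in $P$ cancel, leaving $\psi(\sigma_{ij}(1))\le R-3\theta(R-u^+)$. By (3),

$$\nu_i(2)\le(1-3\theta)R+2\theta|u|\le(1-\theta)R.\qquad∎$$

Lemma 3 and the second half of Lemma 2(a) give

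$$u_{ij}(t)\ge-(1-\theta/2)R\qquad\text{for all }i,j\text{ and }t\ge2.$$

Hence $\sigma_{ij}(2)\ge-(1-\theta/2)R$, and Lemma 2(b) gives $\nu_i(3)\ge-(1-\theta/2)R$. The first half of Lemma 2(a) now gives $u_{ij}(3)\le(1-\theta/4)R$. Together,

$$d(\mathbf z(3),\mathbf z^*)\le(1-\theta/4)R.$$

Finally, since $3\alpha-1-\alpha^2\le5/4$,

$$\frac\theta4=\frac{(\alpha-1)(2-\alpha)}{12(3\alpha-1-\alpha^2)}\ge\frac{(\alpha-1)(2-\alpha)}{15}.$$

Iterating, and using (2) for the remaining rounds, proves part 1.

### 6.3 Anchoring and running time

Part 2 is the estimate of [17] for Halpern's iteration, which we include for completeness. Let $e_t=d(\mathbf z(t),\mathbf z(t-1))$. Then $e_1\le D/3$. Subtracting consecutive updates in logarithmic coordinates and using (2),

$$e_{t+1}\le(\beta_t-\beta_{t+1})D+(1-\beta_{t+1})e_t=\frac{2D}{(t+2)(t+3)}+\frac{t+1}{t+3}\,e_t.$$

By induction, $(t+1)(t+2)e_t\le2Dt$. Therefore

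$$d(\mathbf z(t),\mathrm{BR}(\mathbf z(t)))\le e_{t+1}+\beta_{t+1}D\le\frac{4D}{t+3}.$$

For part 3, note that $D$ is polynomial in the input length. A best response maximizes a strongly concave function over a simplex, with bounds on the gradient and curvature of polynomial bit length. Convex programming therefore computes a feasible update within distance $\eta'$ of the exact one, in time polynomial in the input length and $\log(1/\eta')$.

Each update is nonexpansive, so $T$ rounds accumulate an error of at most $T\eta'$. The residual $d(\mathbf z,\mathrm{BR}(\mathbf z))$ is 2-Lipschitz in $\mathbf z$ and vanishes at $\mathbf z^*$. Part 3 thus follows from parts 1 and 2 with $\eta'=\eta/(4T)$. ∎

## 7 Appendix: Proof of Theorem 2

### 7.1 Membership in PPAD

The map BR is defined on the box $\prod_i[\epsilon_i,c_i]^{J_i}$ and sends it into $\mathcal R$. By Lemma 2, it is Lipschitz for $d$ with constant $\Lambda=2\max(1,\alpha-1)/\min(\alpha,2)$. Its Lipschitz constant for the maximum norm therefore has polynomial bit length. As in Section 6.3, it can be evaluated to any precision in polynomial time.

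Finding an approximate fixed point of such a map is in PPAD, by the usual reduction to Sperner's lemma [18, 19]. Given $\mathbf z$ in the box with $d(\mathbf z,\mathrm{BR}(\mathbf z))\le\eta'$, take a rational $\mathbf z'\in\mathcal R$ within distance $\eta'$ of $\mathrm{BR}(\mathbf z)$. Then $\mathbf z'$ is a $(1+2\Lambda)\eta'$-equilibrium.

### 7.2 From circuits to networks

An instance of Pure-Circuit consists of variables and gates, with each variable the output of exactly one gate. Cycles are allowed. A solution assigns values in $\{0,1,\bot\}$ subject to the following constraints.

- **NOT:** input 0 forces output 1, and input 1 forces output 0.
- **NAND:** if both inputs are 1, the output is 0. If some input is 0, the output is 1.
- **PURIFY** (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each variable is the input of exactly one gate [20, Cor. 2.3].

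Let $\gamma=\max(1/\alpha,\alpha-1)$. Our assumption on α says that $\gamma>1$. Fix an even $L\ge2$ with $\gamma^L\ge4\alpha$. Give each variable $w$ a threshold $\tau_w$ and a length $L_w$:

- the output of a NOT or NAND gate has $\tau_w=1$ and $L_w=L$;
- the two outputs of a PURIFY gate have thresholds $3/4$ and $5/4$, and length $L+1$.

We build a directed network in which each link $e$ has a gain $\gamma_e$ and a threshold $\tau_e$. Variable $w$ becomes a chain of nodes $w_0,\dots,w_{L_w}$.

- For each input of the gate with output $w$, a link runs from the last node of that input's chain to $w_0$. It has gain $1/\alpha$ and threshold $\tau_w+\alpha$.
- Each link $w_{l-1}\to w_l$ has gain $\gamma$ and threshold $1+1/\gamma$.

Every node has at most two incoming and two outgoing links. To each node $b$ we attach the equation

$$y_b=\max\Big\{0,\ \max_{e=(b',b)}\gamma_e(\tau_e-y_{b'})\Big\}. \tag{6}$$

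**Lemma 4.** *Suppose that real numbers $y_b$ satisfy every equation (6) up to an error $\rho=\big(2\sum_{l=0}^{L+1}\gamma^l\big)^{-1}$. Let $t_w$ be the value at the last node of the chain of $w$. Assign to $w$ the value 0 if $t_w\le1/2$, the value 1 if $t_w\ge3/2$, and ⊥ otherwise. This assignment solves the circuit.*

*Proof.* Fix $w$, and let $q$ be the smallest value $t_{w'}$ among the inputs $w'$ of its gate. Evaluate the chain of $w$ exactly from these inputs, and write the value at $w_l$ as $1+f_l$. Then

$$f_0=\max\{-1,(\tau_w-q)/\alpha\},\qquad f_l=\max\{-1,-\gamma f_{l-1}\}.$$

Each step is $\gamma$-Lipschitz, so $|t_w-(1+f_{L_w})|\le1/2$.

If $|q-\tau_w|\ge1/4$, the signs of the $f_l$ alternate and $|f_l|\ge\min\{1,\gamma^l/(4\alpha)\}$. In particular $|f_{L_w}|\ge1$. A chain of length $L$ thus outputs 1 if $q\le\tau_w-1/4$, and 0 if $q\ge\tau_w+1/4$. A chain of length $L+1$ outputs the opposite values.

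This gives the NOT and NAND constraints, and shows that PURIFY copies inputs 0 and 1. Finally, every real $q$ is at distance at least $1/4$ from one of $3/4$ and $5/4$. So at least one output of each PURIFY gate is in $\{0,1\}$. ∎

It remains to build a game whose η-equilibria solve (6) up to the error $\rho$.

### 7.3 The game

If α > 2, call the links inside the chains *fringe links*, and give node $w_l$ the level $l$. If α < 1, there are no fringe links and all levels are 0. All other links are *dominant links*. Thus fringe links have gain $\alpha-1$, and dominant links have gain $1/\alpha$. A node of level 0 has only dominant incoming links. Any other node has a single incoming link, which is a fringe link from the previous level.

Choose an integer $Y\ge\max_e\max(\tau_e,\gamma_e\tau_e)$, and put $H=Y+1$ and $h=L+1$. Choose an integer $G\ge Y$ such that

$$\frac{Y-\alpha G}{\max(1,\alpha)}\le-Hh-1. \tag{7}$$

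These constants can be taken to depend only on α. Let $M$ be a large integer, to be fixed later. We take it to be a perfect power, so that all weights below are rational.

**Agents.** A node of level $l$ is represented by $M^{H(h-l)}$ pairs of agents, its *members*. One member is the node's *leader*. Each member also has a private *dummy* agent. All budgets are 1.

**Resources.** There are three kinds.

- *Home.* Each member shares one resource with their dummy, who bids nowhere else. Both weights are 1.
- *Dominant link $e=(b',b)$.* Each member $i$ of $b$ shares one resource with the leader of $b'$. The weight of $i$ is $M^G$, and that of the leader is $M^{\tau_e-\alpha G}$.
- *Fringe link $e=(b',b)$.* Each member $i$ of $b$ has $M^H$ resources, each shared with one pair of $b'$. The weight of $i$ is $M^{(\alpha-1)(\tau_e+1)-\alpha H}$, and both agents of the pair have weight $M^{-1}$. The link has twice as many resources as $b'$ has pairs, and we assign two resources to each pair.

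On a resource of the link $(b',b)$, we call the member of $b$ the *receiver* and the other bidders *senders*.

There is a constant $K$, depending only on α and $M$, such that each agent has at most $K$ resources and all weights lie in $[1/K,K]$.

We give this game the minimum bid $\epsilon/S$, the reservation $\delta/S$ and the price $\lambda/S$, for a large constant $S$. Multiplying bids and budgets by $S$, and weights by $S^2$, turns it into an equivalent game with the prescribed parameters $\epsilon,\delta,\lambda$. This scaling preserves $d$. So we may keep unit budgets and assume that $\epsilon,\delta,\lambda$ are smaller than any constant chosen after $M$.

Fix an η-equilibrium $\mathbf z$. Let $\hat{\mathbf z}=\mathrm{BR}(\mathbf z)$, with multipliers $\mu_i$.

**Lemma 5.** *If $\epsilon,\delta,\lambda$ are small enough in terms of $\alpha,\eta,K$, then every $\hat z_i$ exhausts the budget, every $\hat z_{ij}$ exceeds $\epsilon$, and every $z_{ij}$ is at least $\delta$.*

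*Proof.* Assume $\epsilon,\delta,\lambda\le1/(2K)$, so that $s_{ij}\le3$. Either $\mu_i=\lambda\le1$, or some $\hat z_{ij}\ge1/K>\epsilon$. In the second case, $\mu_i$ is at most $K$ times the maximum of $g$ on $[1/K,1]\times[0,3]$. So the multipliers are bounded in terms of α and $K$. By (1),

$$|\log g(z_{ij},s_{ij})-\log g(\hat z_{ij},s_{ij})|\le\eta\max(\alpha,2). \tag{8}$$

Hence Lemma 1 gives $g(z_{ij},s_{ij})\le C_0$ for a constant $C_0=C_0(\alpha,\eta,K)$.

On any resource, let $p\le4$ be the total bid including $\delta$, and let $x\le1/2$ be the share of the lowest bidder. For that bidder, $g=x^{-\alpha}(1-x)/p\le C_0$. Thus $p\ge1/(2C_0)$ and $x\ge(8C_0)^{-1/\alpha}$. All bids are therefore at least $z_0=(8C_0)^{-1/\alpha}/(2C_0)$.

It follows that $\hat z_{ij}\ge e^{-\eta}z_0$ and $\mu_i\ge a_{ij}s_{ij}/(\hat z_{ij}+s_{ij})^2\ge z_0/(16K)$. The three claims hold once $\lambda<z_0/(16K)$, $\epsilon<e^{-\eta}z_0$ and $\delta\le z_0$. ∎

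### 7.4 One resource on a logarithmic scale

Write $X\lesssim X'$ if $X\le X'+C/\log M$, and $X\approx X'$ if this holds in both directions. Here $C$ may change from line to line but depends only on α and η. In particular, it does not depend on $M$, $K$ or the circuit. Define

$$y_i=\log_M\mu_i,\qquad \zeta_{ij}=\log_Mz_{ij},\qquad \pi_j=\max_i\zeta_{ij}\le0,\qquad v_{ij}=\log_Ma_{ij}-y_i.$$

We call $v_{ij}$ the *value* of agent $i$ for resource $j$, and drop $j$ when it is clear.

By Lemma 5, $s_{ij}$ is within a factor 3 of the largest opposing bid, and $z_{ij}+s_{ij}$ is within a factor 4 of the largest bid. Also $a_{ij}g(\hat z_{ij},s_{ij})=\mu_i$. With (8), this gives

$$v_i\approx\alpha\zeta_i-\max_{k\ne i}\zeta_k+(2-\alpha)\pi. \tag{9}$$

**Lemma 6.** *Let $v_{(1)}\ge v_{(2)}$ be the two largest values for a resource. Then, for each of its bidders $i$,*

$$\pi\approx\frac{\alpha v_{(1)}+v_{(2)}}{1+\alpha},\qquad \zeta_i\approx\pi-\frac{(\pi-v_i)^+}{\alpha}.$$

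*Proof.* Number the bidders so that $\pi=\zeta_1\ge\zeta_2\ge\cdots$. By (9),

$$v_1\approx\pi+(\pi-\zeta_2),\qquad v_k\approx\pi-\alpha(\pi-\zeta_k)\quad(k\ge2).$$

The second formula of the lemma follows. The right sides above are in nonincreasing order, so $v_{(1)}\approx v_1$ and $v_{(2)}\approx v_2$. The first formula then follows from $\alpha v_1+v_2\approx(1+\alpha)\pi$. ∎

### 7.5 Equilibria solve the network equations

For each node $b$, let $y_b$ be the number $y_i$ of its leader. Steps 1 to 3 show that every agent has the intended role at every η-equilibrium. Step 4 derives (6).

**Step 1: $y_i\gtrsim0$ for every member $i$.** By Lemma 5, every agent spends between $e^{-\eta}$ and 1 in total. On the home resource of $i$, the dummy therefore has $\zeta\approx0$, and $\pi\approx0$. By (9), the bid of $i$ there satisfies

$$\zeta_i\approx-y_i/\alpha. \tag{10}$$

Since $\zeta_i\le0$, we get $y_i\gtrsim0$.

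**Step 2: senders spend little.** On a dominant link, the sender $k$ has value $v_k\lesssim\bar v:=Y-\alpha G<0$. The function $\pi\mapsto\pi-(\pi-\bar v)^+/\alpha$ attains its maximum over $\pi\le0$ at $\bar v$ or at 0. By Lemma 6 and (7),

$$\zeta_k\lesssim\max(\bar v,\bar v/\alpha)\le-Hh-1.$$

An agent is a sender on at most $4M^{Hh}$ such resources.

On a fringe link, the senders have values $\lesssim-1$. The receiver has value $\lesssim-H$, because $\tau_e+1\le H$. Hence $\pi\lesssim-1$. An agent is a sender on at most four such resources.

The total that an agent spends as a sender is thus at most a constant times $1/M$. For large $M$, every member spends at least $e^{-\eta}/2$ on the home resource and the incoming links. Call the home resource one *bundle*, and the member's resources on each incoming link another. A member has at most three bundles. So the largest expenditure $E$ on a bundle satisfies

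$$\log_ME\approx0. \tag{11}$$

**Step 3: $y_i\lesssim Y$ for every member $i$.** Consider the bundle that attains (11).

- If it is the home resource, then $y_i\approx0$ by (10).
- If it belongs to a dominant link $e$ with sender $k$, then $\zeta_i\approx\pi\approx0$. Lemma 6 gives $v_i\gtrsim0\gtrsim v_k$, and then
$$0\approx\alpha v_i+v_k=\tau_e-y_k-\alpha y_i.$$
By Step 1, $y_i\lesssim\tau_e/\alpha\le Y$.
- If it belongs to a fringe link $e$, one of its $M^H$ resources has $\zeta_i\gtrsim-H$. By Lemma 6 and $\pi\lesssim-1$,
$$-\alpha H\lesssim\alpha\zeta_i\lesssim(\alpha-1)\pi+v_i\lesssim(\alpha-1)\tau_e-\alpha H-y_i.$$
So $y_i\lesssim(\alpha-1)\tau_e\le Y$.

**Step 4: the equations.** We prove by induction on the level of $b$ that every member $i$ of $b$ satisfies

$$y_i\approx\max\Big\{0,\ \max_{e=(b',b)}\gamma_e(\tau_e-y_{b'})\Big\}. \tag{12}$$

Let $E_e$ be the expenditure of $i$ on an incoming link $e=(b',b)$.

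If $b$ has level 0, then $e$ is a dominant link, and its sender $k$ is the leader of $b'$. Steps 2 and 3 give $v_i\gtrsim G-Y\ge0\gtrsim v_k$. By Lemma 6,

$$\log_ME_e\approx\frac{\alpha v_i+v_k}{1+\alpha}=\frac{\alpha}{1+\alpha}\big(\gamma_e(\tau_e-y_{b'})-y_i\big). \tag{13}$$

If $b$ has positive level, then $e$ is a fringe link from the previous level. By the induction hypothesis, every member $k$ of $b'$ has $y_k\approx y_{b'}$. On each of the $M^H$ resources of $i$ on this link, both senders therefore have value $\approx-1-y_{b'}$. Steps 2 and 3 give $-1-y_{b'}\gtrsim-H\gtrsim v_i$. By Lemma 6, $\pi\approx-1-y_{b'}$ and $\alpha\zeta_i\approx(\alpha-1)\pi+v_i$. Summing the $M^H$ bids,

$$\log_ME_e\approx\frac1\alpha\big(\gamma_e(\tau_e-y_{b'})-y_i\big). \tag{14}$$

By (10), (13) and (14), the logarithm of the expenditure on each bundle is approximately a positive constant times $X-y_i$. Here $X=0$ for the home resource, and $X=\gamma_e(\tau_e-y_{b'})$ for the link $e$. By (11), the largest of these logarithms is $\approx0$. This is (12). The induction has at most $h$ steps, so the constant $C$ still depends only on α and η.

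### 7.6 Completing the reduction

Applied to the leaders, (12) says that the numbers $y_b$ satisfy (6) up to an error $C/\log M$. Fix $M$ large enough for the steps above and for $C/\log M\le\rho/2$. This determines $K$, and we then fix $S$ so that Lemma 5 applies.

None of these constants depends on the circuit. The game therefore has linearly many agents and resources, and it satisfies restrictions 1–3 of the theorem. Given $\mathbf z$, the multipliers $\mu_i=a_{ij}g(\hat z_{ij},s_{ij})$ can be approximated in polynomial time, closely enough that the rounded $y_b$ satisfy (6) up to the error $\rho$. Lemma 4 then yields a solution of the circuit. This proves PPAD-hardness.

Finally, in these games all bids and weights lie in fixed compact intervals of positive numbers, and all degrees are bounded. By (1), each payoff is then strongly concave in the agent's own bids, with a modulus that does not depend on the circuit. If no agent can gain more than $\xi$ at $\mathbf z$, it follows that $d(\mathbf z,\mathrm{BR}(\mathbf z))=O(\sqrt\xi)$. For a small enough constant $\xi$, the profile $\mathbf z$ is an η-equilibrium. This proves the last assertion of the theorem. ∎
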